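# Error Feedback Accelerates Sketching: Dimension-Independent Rates for Nonconvex Losses with Bounded Hessian Nuclear Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

When the loss Hessian has small intrinsic dimension, sketching makes the communication of distributed learning independent of the number $p$ of parameters. Practical systems add error feedback and `Top-r` sparsification, whose standard guarantees carry the compression ratio or assume heavy hitters. We determine what these two additions do without heavy hitters. We assume exact gradients, a fresh Gaussian sketch in every round, and a possibly nonconvex loss whose Hessian is Lipschitz and has nuclear norm at most $\tau$ everywhere.

With a periodic restart, error feedback turns sketching into an accelerated method. From an initial gap $\Delta$, it finds an $\epsilon$-stationary point with constant probability in $O(\epsilon^{-7/4})$ rounds, whereas uncompressed constant-step gradient descent needs $\Omega(\epsilon^{-2})$. Each client exchanges $\tilde O(\tau\Delta/\epsilon^2)$ numbers in total. Neither bound depends on $p$, and the total is optimal up to logarithms among methods that stay in the span of their sketches. Without restarts, the compression ratio multiplies only lower-order terms of the rate. In contrast, on the same class of losses, every method with sparse model updates must change $\Omega(\sqrt p/\log p)$ coordinates.

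## 1 Introduction

In sketching-based distributed learning, each client replaces its $p$-dimensional update by $b\ll p$ random linear measurements. Analyses that use smoothness alone lose a factor $p/b$ in the number of rounds [3]. Shrivastava et al. [1] trace this loss to the smoothness assumption, and argue that the second-order structure of deep learning losses removes it. Related guarantees appear in [4, 5].

The experiments in [1] compare three ingredients: sketching, error feedback, and `Top-r` sparsification. `FetchSGD` [2] uses all three, and its dimension-independent guarantee assumes heavy hitters. The theory in [1] covers only the first ingredient. This leaves two questions. Does small intrinsic dimension also remove the dimension dependence of the other two? And is matching uncompressed gradient descent (GD) the most that a dimension-independent budget can buy for a nonconvex loss?

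Worst-case theory is discouraging. It limits error feedback to a step size $p/b$ times smaller than that of GD [8], and the resulting slowdown is unavoidable for general contractive compressors [10]. We show that under a nuclear norm bound on the Hessian, the error memory instead acts as momentum.

Our results assume exact gradients, fresh Gaussian sketches, and the global Hessian bounds of Section 3. Table 1 gives an overview. The contributions are as follows.

1. **Acceleration at dimension-independent cost.** Sketching with error feedback and periodic restarts needs $O(\epsilon^{-7/4})$ rounds, like uncompressed accelerated methods. Its total communication is that of plain sketching, up to logarithms, and is near-optimal among span methods (Theorems 2 and 3).
2. **A sharper analysis of unmodified error feedback.** Once $b$ exceeds the intrinsic dimension, error feedback can use a step size of the same order as GD. For convex losses with the Polyak–Łojasiewicz (PL) property, $p/b$ is added to the condition number instead of multiplying it (Theorem 1).
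3. **A separation from `Top-r`.** No method with sparse model updates is dimension-independent on this class. Hence the heavy-hitter assumption of `FetchSGD` cannot be replaced by our Hessian assumptions (Theorem 4).
4. **A dimension-free stability bound for Hessians.** Gaussian noise of per-coordinate variance $q$ moves such a Hessian by $\tilde O(q^{1/3})$ in spectral norm, although the noise has length about $\sqrt{pq}$ (Proposition 3.1). This is the main technical tool.

| Method | Rounds | Numbers per client |
|---|---|---|
| Uncompressed GD | $\beta\Delta\epsilon^{-2}$ | $p\beta\Delta\epsilon^{-2}$ |
| Uncompressed, accelerated [12, 13] | $\beta^{1/2}M^{1/4}\Delta\epsilon^{-7/4}$ | $p\beta^{1/2}M^{1/4}\Delta\epsilon^{-7/4}$ |
| Plain sketching [1, 4, 5] | $\beta\Delta\epsilon^{-2}$ | $\tau\Delta\epsilon^{-2}$ |
| Error feedback, standard analysis [8] | $\frac pb\beta\Delta\epsilon^{-2}$ | $p\beta\Delta\epsilon^{-2}$ |
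| Error feedback (Theorem 1) | $\beta\Delta\epsilon^{-2}+\frac pb\sqrt M\Delta\epsilon^{-3/2}$ | $\tau\Delta\epsilon^{-2}+p\sqrt M\Delta\epsilon^{-3/2}$ |
| Error feedback with restarts (Theorem 3) | $\beta^{1/2}M^{1/4}\Delta\epsilon^{-7/4}$ | $\tau\Delta\epsilon^{-2}$ |

Table 1: Cost of reaching $\|\nabla\mathcal L\|\le\epsilon$ for small $\epsilon$, up to constants and logarithms. The parameters are defined in Assumptions 3.1 and 3.2. Rows 3 and 5 use $b=\lceil\tau/\beta\rceil$. The hypotheses in [1, 4, 5] differ from ours; row 3 shows what their descent argument gives under Assumption 3.1.

## 2 Related Work

**Sketching.** Besides [1], Yue et al. [4] bound the communication of Gaussian sketches by the Hessian trace, and Chen et al. [5] treat adaptive optimizers. Accelerated sketching is known for linear regression [4] and for convex losses under matrix smoothness [17]. For nonconvex losses with Lipschitz Hessian, the zeroth-order method of [18] has an $\epsilon^{-7/4}$ term governed by the spectrum, but it also pays $p\epsilon^{-3/2}$. We know of no earlier accelerated nonconvex rate with communication independent of $p$. Uncompressed methods that exploit the spectrum can use still fewer rounds [19], so we do not claim that our round count is optimal.

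**Error Feedback.** The mechanism is due to Seide et al. [6]. It is analyzed for contractive compressors in [7, 8, 9], with lower bounds in [10] and tight worst-case rates in [11]. Compression is known to affect only lower-order terms when stochastic gradient noise dominates [8, 20]. We work with exact gradients, where that explanation is unavailable. Clearing the memory periodically appears in [2, 21], and [22, 23] merge the memory with a momentum buffer by design. That random delays act as momentum in expectation was observed for asynchronous methods in [16].

**Nonconvex Acceleration.** The $\epsilon^{-7/4}$ rate with gradients alone is due to Carmon et al. [12]. We borrow the restart-and-average scheme from the heavy-ball analyses of Li and Lin [13] and Marumo and Takeda [14]. Averaging without restarts follows [15]. These arguments apply Taylor's theorem along short steps, which sketching does not provide.

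**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. For a random $X$, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The symbols $\lesssim$ and $O(\cdot)$ in formal statements hide absolute constants only. The letter $\xi$ denotes a standard Gaussian vector in $\mathbb R^p$.

## 3 Sketching with Error Feedback

There are $C$ clients with differentiable losses $\mathcal L_c$, and the goal is to minimize $\mathcal L=\frac1C\sum_c\mathcal L_c$. Our assumptions concern only the average, so the clients may be arbitrarily heterogeneous. Write $H=\nabla^2\mathcal L$ and $\mathcal L^*=\inf\mathcal L$.

**Assumption 3.1 (Intrinsic dimension).** *The loss is twice continuously differentiable, and $\mathcal L(\theta_0)-\mathcal L^*\le\Delta$. For all $\theta$, $\|H(\theta)\|\le\beta$ and $\|H(\theta)\|_*\le\tau$, where $\beta\le\tau$.*

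**Assumption 3.2 (Lipschitz Hessian).** *For some $M>0$ and all $\theta,\theta'$, $\|H(\theta)-H(\theta')\|\le M\|\theta-\theta'\|$.*

The ratio $\tau/\beta$ is the intrinsic dimension. The eigenvectors of $H$ may vary with $\theta$, and no fixed matrix needs to dominate all the Hessians. The Gauss–Newton and predictor Hessian bounds of [1] give such a nuclear norm bound at the iterates. We require it everywhere.

### 3.1 The Algorithm

Let $R\in\mathbb R^{b\times p}$ have independent $\mathcal N(0,1/b)$ entries, and set

$$\delta_*=\frac{b}{p+b+1},\qquad \beta_b=\beta+\frac{3\tau}{b}.$$

For $0<\delta\le\delta_*$, the map $v\mapsto\delta R^\top Rv$ is a contractive compressor: $\mathbb E\|v-\delta R^\top Rv\|^2\le(1-\delta)\|v\|^2$ (Lemma A.2). With $K=\infty$, Algorithm 1 is classical error feedback with this compressor.

**Algorithm 1** Sketching with error feedback.
**Hyperparameters:** sketch size $b$, shrinkage $\delta$, learning rate $\eta$, epoch length $K$.

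An epoch starts from a common point $\theta_0$, with all memories $e_c=0$. For $t=0,\dots,K-1$:

1. All parties draw a fresh $R_t$ from shared randomness.
2. Client $c$ forms $v_c=e_c+\eta\nabla\mathcal L_c(\theta_t)$ and sends $R_tv_c$ and $\mathcal L_c(\theta_t)$. It then sets $e_c\leftarrow v_c-\delta R_t^\top R_tv_c$.
3. The server broadcasts $y_t=\frac1C\sum_cR_tv_c$ and $\mathcal L(\theta_t)$.
4. Every client sets $\theta_{t+1}=\theta_t-\delta R_t^\top y_t$.

One more round evaluates $\mathcal L(\theta_K)$. The *epoch average* is $\bar\theta=\frac1K\sum_{t<K}\theta_t$. The next epoch starts from the point of lowest loss among $\theta_0,\dots,\theta_K$.

Each message has $b+1$ numbers, and the server only averages. Let $e_t,v_t$ be the client averages of $e_c,v_c$, and put

$$g_t=\nabla\mathcal L(\theta_t),\qquad m_t=\delta v_t,\qquad \gamma=\delta\eta.$$

By linearity, an epoch obeys

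$$s_t=R_t^\top R_tm_t,\qquad\theta_{t+1}=\theta_t-s_t,\qquad m_{t+1}=m_t-\delta s_t+\gamma g_{t+1},\qquad m_0=\gamma g_0.\tag{1}$$

Replacing $s_t$ by its conditional mean $m_t$ gives the heavy-ball method with step $\gamma$ and momentum $1-\delta$.

### 3.2 Limitations of the Existing Analyses

Standard analyses follow the virtual iterate $\theta_t-e_t$ and charge $\beta\|e_t\|$ as a gradient error [7, 8]. This forces $\eta\lesssim\delta/\beta$. We instead count the memory as kinetic energy, which is paid for by a decrease of the loss.

Acceleration meets a second obstacle. The step $s_t$ is about $\sqrt{p/b}$ times longer than $m_t$. A direct use of Assumption 3.2 therefore loses a factor $(p/b)^{3/2}$ in the energy balance. It also loses a factor $p/b$ when $\nabla\mathcal L(\bar\theta)$ is compared with the average gradient.

### 3.3 Stability of the Hessian under Gaussian Noise

Used together, the two assumptions remove the dimension from the Lipschitz bound.

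**Proposition 3.1.** *Let Assumptions 3.1 and 3.2 hold, and put $\lambda(q)=(M^2\tau q)^{1/3}$. For all $\theta$ and $q>0$,*

$$\mathbb E\|H(\theta+\sqrt q\,\xi)-H(\theta)\|^2\lesssim\lambda(q)^2\log\big(e+\tau/\lambda(q)\big).$$

Assumption 3.2 alone gives only $M^2qp$. We need the spectral norm because the algorithm reacts to the noise, so the directions in which the Hessian matters are not fixed in advance. The proof is in Appendix C.

## 4 Analysis of Error Feedback

We treat the unmodified method in Section 4.1, restarts in Section 4.2, and total communication in Section 4.3. Some statements use the following condition, as does [1].

**Definition 1 (PL condition).** *The loss is $\mu$-PL if it attains its infimum and $\|\nabla\mathcal L(\theta)\|^2\ge2\mu(\mathcal L(\theta)-\mathcal L^*)$ for all $\theta$.*

### 4.1 Without Restarts ($K=\infty$)

**Theorem 1.** *Let Assumption 3.1 hold. Take $K=\infty$, $\delta=\delta_*$ and $\eta\le1/(4\beta_b)$.*

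*(a) Suppose that Assumption 3.2 holds. Let $\bar\theta$ be the mean of $\lceil1/\delta\rceil$ consecutive iterates, starting at a uniformly random time in $\{0,\dots,T-1\}$. Then*

$$\mathbb E\|\nabla\mathcal L(\bar\theta)\|\le8\sqrt{\frac{\Delta}{\eta T}}+\frac{32M\eta\Delta}{\delta^2T}.$$

*With $\eta=\min\{1/(4\beta_b),\,\delta/\sqrt{M\epsilon}\}$, this is at most $\epsilon$ after*

$$O\Big(\frac{\beta_b\Delta}{\epsilon^2}+\frac{\sqrt M\Delta}{\delta\epsilon^{3/2}}+\frac1\delta\Big)\ \text{rounds}.$$

*(b) Suppose instead that $\mathcal L$ is convex and $\mu$-PL, and take $\eta=1/(4\beta_b)$. Then*

$$\mathbb E\mathcal L(\theta_T)-\mathcal L^*\le\Big(1+\frac{2\delta\beta_b}{\mu}\Big)\Delta\exp\Big(-\frac{T}{8\beta_b/\mu+12/\delta}\Big).$$

The proof is in Appendix D.1. For $\tau/\beta\le b\le p$, the time constant in (b) is $O(\beta/\mu+p/b)$. The standard analysis gives the product of these two terms.

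**Remark 4.1.** The term $1/\delta$ in (b) is necessary. For $\mathcal L(\theta)=\beta\theta_1^2/2$, the mean $x_t$ of the first coordinate satisfies $x_{t+1}=(2-\delta-\gamma\beta)x_t-(1-\delta)x_{t-1}$, with $x_{-1}=x_0$. Hence $x_t^2-x_{t+1}x_{t-1}=(1-\delta)^t\gamma\beta x_0^2$. No learning rate makes the expected loss decay at a rate faster than $(1-\delta)^t$.

### 4.2 With Restarts ($K<\infty$)

Restarts remove the remaining dependence on $p$ and permit a much larger step.

**Theorem 2 (Main result).** *There are absolute constants $c_0,c_1>0$ with the following property. Let Assumptions 3.1 and 3.2 hold, and let $b\ge1$ and $\epsilon>0$. Put $\ell=\log(e+\tau\Delta/\epsilon^2)$, $M_\epsilon=\max\{M,\epsilon^3/\Delta^2\}$, and*

$$h=c_0\min\Big\{\frac{b}{\tau\ell^{3/2}},\ \frac1{\sqrt\beta\,(M_\epsilon\epsilon)^{1/4}}\Big\},\qquad K=\lceil2\beta h\rceil.$$

*Take any $0<\delta\le\min\{\delta_*,1/K\}$ and $\eta=h/(\delta K)$. Run $J=\lceil3200\Delta/(hK\epsilon^2)\rceil$ epochs, and return the average $\bar\theta$ of a uniformly random epoch. Then $\|\nabla\mathcal L(\bar\theta)\|\le c_1\epsilon$ with probability at least $3/4$. The number of rounds is*

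$$O\Big(1+\frac{\tau\Delta\,\ell^{3/2}}{b\,\epsilon^2}+\frac{\sqrt\beta\,M^{1/4}\Delta}{\epsilon^{7/4}}+\frac{\sqrt{\beta\Delta}}{\epsilon}\Big).\tag{2}$$

The proof is in Appendix D.2. The term $\beta\Delta/\epsilon^2$ of plain sketching is absent from (2). Increasing $b$ therefore continues to reduce the number of rounds after $b$ passes the intrinsic dimension. The usual choice $\delta=\delta_*$ is allowed whenever $p\ge bK$. When $p\gg bK$, little is subtracted from the memory during an epoch, and it is essentially a momentum buffer.

**Remark 4.2.** Constant-step GD cannot match (2) for large $b$, even in one dimension. A step above $2/\beta$ diverges on $\beta x^2/2$. A step of at most $2/\beta$ needs $\Omega(\beta\Delta/\epsilon^2)$ iterations to descend a ramp of slope $2\epsilon$ and height $\Delta/2$. For small $\epsilon$, the foot of the ramp can be smoothed within our assumptions.

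**Corollary 1.** *Let Assumptions 3.1 and 3.2 hold, and let $\mathcal L$ be $\mu$-PL with $\mu\le\beta$. For $\epsilon\le\Delta/2$, running Algorithm 1 in stages reaches $\mathcal L-\mathcal L^*\le\epsilon$ with probability $1-\vartheta$ in*

$$\tilde O\Big(\Big(\frac{\tau}{b\mu}+\sqrt{\frac\beta\mu}\Big)\log\frac\Delta\epsilon+\frac{\sqrt\beta\,M^{1/4}\Delta^{1/8}}{\mu^{7/8}}\Big)$$

*rounds. Here $\tilde O$ hides logarithms of $\tau/\mu$ and of $\log(\Delta/\epsilon)/\vartheta$.*

The last term does not depend on $\epsilon$. For $b\ge\tau/\sqrt{\beta\mu}$, the coefficient of $\log(1/\epsilon)$ is thus $\tilde O(\sqrt{\beta/\mu})$, compared with $\beta/\mu$ in [1]. Convexity is not needed.

### 4.3 Communication Efficiency

Call a method a *span method* if its output lies in $\theta_0$ plus the span of the rows of its sketches, and those sketches are drawn independently of the loss. Algorithm 1 and the algorithm of [1] are span methods.

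**Theorem 3.** *(a) Let Assumptions 3.1 and 3.2 hold, and let $\epsilon\le\min\{\beta^2/M,(M\Delta^2)^{1/3}\}$. For a suitable $b$, Algorithm 1 finds an $\epsilon$-stationary point with probability at least $3/4$ in $O(\sqrt\beta M^{1/4}\Delta\epsilon^{-7/4})$ rounds. Each client sends and receives*

$$O\Big(\frac{\tau\Delta}{\epsilon^2}\log^{3/2}\Big(e+\frac{\tau\Delta}{\epsilon^2}\Big)\Big)\ \text{numbers in total}.$$

*(b) Let $8\epsilon^2\le\beta\Delta$ and $p\ge k:=\lfloor\tau\Delta/(8\epsilon^2)\rfloor$. A span method that finds an $\epsilon$-stationary point with probability at least $3/4$ on every loss satisfying the assumptions needs more than $k/2$ sketch rows in total.*

The proof is in Appendix E.

## 5 Comparison with `Top-r` and `FetchSGD`

`FetchSGD` changes at most $r$ coordinates of the model per round, and local `Top-r` changes at most $Cr$. This fact alone forces a dependence on $p$.

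**Theorem 4.** *For every $p\ge100$ there is a loss satisfying Assumptions 3.1 and 3.2, with $\theta_0=0$, $\Delta=1$ and $\beta,\tau,M$ absolute constants, such that $\|\nabla\mathcal L(\theta)\|\ge0.8$ whenever $\theta$ has at most $\sqrt p/(2\log p)$ nonzero coordinates.*

The proof is in Appendix F. To reach $\epsilon=1/2$ on this loss in $T$ rounds, `FetchSGD` needs $rT>\sqrt p/(2\log p)$. This holds for every sketch size, step size, momentum and error feedback rule, and also for averages of iterates. By Theorem 2, Algorithm 1 needs $O(1)$ numbers in total.

## 6 Discussion and Conclusion

Under a nuclear norm bound on the Hessian, the three ingredients compared in [1] have distinct roles. Sketching removes the dimension. Error feedback supplies momentum, which with restarts gives acceleration at essentially no extra communication. `Top-r` brings back a polynomial dependence on the dimension in the worst case.

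**Limitations.** Our Hessian bounds are global, and we do not verify them for a particular architecture. The upper bounds use fresh Gaussian sketches and one exact gradient per round. Unlike [1], we do not treat local steps or general sub-Gaussian sketches. Communication is counted in real numbers. We report no experiments.

## A Sketching Guarantee

This appendix uses only Assumption 3.1.

**Lemma A.1.** *If $Y$ is a centered Gaussian vector with covariance $\Sigma\preceq qI$, then for every $z$,*

$$|\mathbb E\langle\nabla\mathcal L(z+Y),Y\rangle|\le\tau q,\qquad|\mathbb E\mathcal L(z+Y)-\mathcal L(z)|\le\tau q/2.$$

*Proof.* Gaussian integration by parts gives $\mathbb E\langle\nabla\mathcal L(z+aY),Y\rangle=a\,\mathbb E\operatorname{tr}(\Sigma H(z+aY))$. This has absolute value at most $a\tau q$. Take $a=1$ for the first claim, and integrate over $a\in[0,1]$ for the second. □

**Lemma A.2.** *Fix $m\in\mathbb R^p$, let $\Pi$ project onto $m^\perp$, and let $s=R^\top Rm$. There are independent $\chi\sim\chi^2_b/b$ and $\xi$ such that*

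$$s=\chi m+Y,\qquad Y=\|m\|\sqrt{\chi/b}\;\Pi\xi.\tag{3}$$

*Consequently $\mathbb Es=m$, $\mathbb E\|s\|^2=\|m\|^2/\delta_*$, and for $0<\delta\le\delta_*$,*

$$\mathbb E\|m-\delta s\|^2\le(1-\delta)\|m\|^2,\tag{4}$$

$$\mathbb E\mathcal L(\theta-s)\le\mathcal L(\theta)-\langle\nabla\mathcal L(\theta),m\rangle+\tfrac{\beta_b}2\|m\|^2.\tag{5}$$

*Proof.* Assume $m\ne0$ and put $\chi=\|Rm\|^2/\|m\|^2$. The component of $s$ along $m$ is $\chi m$. The matrix $R\Pi$ is independent of $Rm$. Given $Rm$, the vector $\Pi s$ is therefore centered Gaussian with covariance $\|Rm\|^2\Pi/b$. Normalizing it and adjoining an independent normal coordinate along $m$ gives $\xi$ and (3).

The moments and (4) follow from $\mathbb E\chi=1$ and $\mathbb E\chi^2=1+2/b$. Applying Lemma A.1 given $\chi$,

$$|\mathbb E\mathcal L(\theta-s)-\mathbb E\mathcal L(\theta-\chi m)|\le\tau\|m\|^2/(2b).\tag{6}$$

Now (5) follows from $\beta$-smoothness and $\beta\le\tau$. □

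## B Background

We use three standard facts.

- **Gaussian Poincaré inequality [24].** If $f$ is a continuously differentiable Lipschitz vector-valued map with Jacobian $Df$, then $\mathbb E\|f(\sqrt q\xi)-\mathbb Ef(\sqrt q\xi)\|^2\le q\,\mathbb E\|Df(\sqrt q\xi)\|_F^2$.
- **Gaussian concentration [24].** If $f$ is real-valued and $a$-Lipschitz, then $\Pr(f(\xi)>\mathbb Ef(\xi)+x)\le e^{-x^2/(2a^2)}$ for $x>0$.
- **Matrix Khintchine inequality [25].** For symmetric $A_i$, independent uniform signs $\varepsilon_i$ and an integer $k\ge1$, $\mathbb E\operatorname{tr}(\sum_i\varepsilon_iA_i)^{2k}\le(2k)^k\operatorname{tr}(\sum_iA_i^2)^k$.

The next lemma is the matrix Rosenthal argument of [26], with the nuclear norm in place of the dimension.

**Lemma B.1.** *Let $X_1,\dots,X_n$ be independent centered symmetric matrices with $\|X_i\|_*\le2\tau$ and $\|\mathbb EX_i^2\|\le w^2$. Let $Z=\max_i\|X_i\|$ and $n\ge\ell\ge\log(e+2\tau/w)$. Then*

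$$\Big\|\sum_iX_i\Big\|_{L^2}\lesssim\sqrt{\ell n}\,w+\ell\|Z\|_{L^2}.$$

*Proof.* Let $k=\lceil4\ell\rceil$. For $V=\sum_iA_i^2$ we have $\operatorname{tr}V^k\le\|V\|^{k-1}\operatorname{tr}V$. So whenever $\operatorname{tr}V\le e^ku$, the Khintchine inequality gives

$$\mathbb E\Big\|\sum_i\varepsilon_iA_i\Big\|^2\lesssim\ell(\|V\|+u).\tag{7}$$

Put $S=\|\sum_iX_i^2\|$. Symmetrize, and apply (7) conditionally with $A_i=X_i$ and $u=nw^2$. This gives

$$\mathbb E\Big\|\sum_iX_i\Big\|^2\lesssim\ell(\mathbb ES+nw^2).$$

Symmetrize again, and apply (7) with $A_i=X_i^2$ and $u=nw^4$. Since $\|\sum_iX_i^4\|\le Z^2S$,

$$\mathbb ES\lesssim nw^2+\sqrt\ell\big(\|Z\|_{L^2}\sqrt{\mathbb ES}+\sqrt n\,w^2\big).$$

As $n\ge\ell$, this yields $\mathbb ES\lesssim nw^2+\ell\|Z\|_{L^2}^2$, and the lemma follows. □

## C Taylor Expansion under Gaussian Noise

Both assumptions are in force. Write $P_qf(\theta)=\mathbb Ef(\theta+\sqrt q\xi)$, and note that $\tau q=\lambda(q)^3/M^2$.

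**Lemma C.1.** *Let $\lambda=\lambda(q)$. At every $\theta$:*

*(i) $\|P_q\nabla\mathcal L-\nabla\mathcal L\|\le\lambda^2/M$ and $\|P_qH-H\|\le3\lambda$.*

*(ii) The matrix $X=H(\theta+\sqrt q\xi)-P_qH(\theta)$ satisfies $\|\mathbb EX^2\|\le4\lambda^2$.*

*Proof.* Fix a unit vector $u$, and let $\rho=\lambda/M$.

(i) This is a Landau–Kolmogorov interpolation. By Lemma A.1, $\varphi=P_q\mathcal L-\mathcal L$ is bounded by $\tau q/2$. Its Hessian is $2M$-Lipschitz. Subtracting and adding the second-order expansions of $\varphi(\theta\pm\rho u)$ gives

$$|\langle\nabla\varphi,u\rangle|\le\frac{\tau q}{2\rho}+\frac{M\rho^2}3\le\frac{\lambda^2}M,\qquad|u^\top\nabla^2\varphi\,u|\le\frac{2\tau q}{\rho^2}+\frac{2M\rho}3\le3\lambda.$$

(ii) Let $f(z)=(\nabla\mathcal L(z+\rho u)-\nabla\mathcal L(z))/\rho$. Then $\|f(z)-H(z)u\|\le\lambda/2$. The Jacobian of $f$ has spectral norm at most $M$ and nuclear norm at most $2\tau/\rho$. Its squared Frobenius norm is thus at most $2M\tau/\rho$.

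By the Poincaré inequality, $f(\theta+\sqrt q\xi)$ has total variance at most $2qM\tau/\rho=2\lambda^2$. Hence $\|Xu\|_{L^2}\le\sqrt2\lambda+\lambda/2\le2\lambda$. □

Part (ii) controls one fixed direction at a time. To control all directions at once, we write the noise as a mean of independent larger noises.

**Proof of Proposition 3.1.** Fix $\theta$ and $q_0>0$, and let $\ell=\log(e+\tau/\lambda(q_0))$. Define

$$a(q)=\|H(\theta+\sqrt q\xi)-H(\theta)\|_{L^2},\qquad A=\sup_{q\ge q_0}\frac{a(q)}{\lambda(q)}.$$

Since $a\le2\beta$, $A$ is finite. We must show that $A\lesssim\sqrt\ell$.

Fix $q\ge q_0$ and an integer $n\ge\max\{2,\ell\}$. Let $G_1,\dots,G_n$ be independent $\mathcal N(0,nqI)$ vectors, and let $G$ be their mean. Then $G\sim\mathcal N(0,qI)$, and $G_i-G\sim\mathcal N(0,(n-1)qI)$ is independent of $G$. With $X_i=H(\theta+G_i)-P_{nq}H(\theta)$, it follows that

$$\mathbb E\Big[\frac1n\sum_iX_i\,\Big|\,G\Big]=P_{(n-1)q}H(\theta+G)-P_{nq}H(\theta).$$

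Lemma C.1(i) and Jensen's inequality give

$$a(q)\le6\lambda(nq)+\frac1n\Big\|\sum_iX_i\Big\|_{L^2}.\tag{8}$$

We next bound $Z=\max_i\|X_i\|$. Each $\|X_i\|$ has mean at most $a(nq)+3\lambda(nq)$, and it is an $M\sqrt{nq}$-Lipschitz function of a standard Gaussian. If $M\sqrt{nq}\le\tau$, this Lipschitz constant is at most $\lambda(nq)$, and we use Gaussian concentration with a union bound. Otherwise $\lambda(nq)\ge\tau$, and $Z\le2\lambda(nq)$ surely. In both cases

$$\|Z\|_{L^2}\lesssim a(nq)+\lambda(nq)\sqrt{\log n}.$$

By Lemma C.1(ii), Lemma B.1 applies with $w=2\lambda(nq)$. Insert it in (8), divide by $\lambda(q)=n^{-1/3}\lambda(nq)$, and take the supremum over $q\ge q_0$. For an absolute constant $c_2\ge1$,

$$A\le c_2n^{1/3}\Big(1+\frac{\ell\sqrt{\log n}}n\Big)+c_2\ell n^{-2/3}A.$$

Choose $n=\lceil(2c_2\ell)^{3/2}\rceil$. The last term is then at most $A/2$, and the bracket is $O(1)$. Thus $A\lesssim n^{1/3}\lesssim\sqrt\ell$. □

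**Lemma C.2.** *Fix $\theta$, and let $\Gamma(z)=\nabla\mathcal L(\theta+z)-\nabla\mathcal L(\theta)-H(\theta)z$. Let $N=\sum_ja_j\xi_j$ be a finite sum in which each scalar $a_j$ is determined by the past and $\xi_j$ is standard Gaussian given the past. Suppose that $\sum_ja_j^2\le q$ surely. Then for every random vector $x$, however it depends on $N$,*

$$\mathbb E\|\Gamma(N+x)\|\lesssim M\,\mathbb E\|x\|^2+\frac{\lambda(q)^2}M\log\big(e+\tau/\lambda(q)\big).$$

*Proof.* Write $\lambda=\lambda(q)$ and $\ell=\log(e+\tau/\lambda)$. The Jacobian $D\Gamma(z)=H(\theta+z)-H(\theta)$ is $M$-Lipschitz. By Taylor's theorem and Young's inequality,

$$\|\Gamma(N+x)\|\le\|\Gamma(N)\|+\frac{\|D\Gamma(N)\|^2}{2M}+M\|x\|^2.\tag{9}$$

Let $G=N+(q-\sum_ja_j^2)^{1/2}\xi'$ with a fresh $\xi'$. Then $G\sim\mathcal N(0,qI)$. Indeed, for each $u$, the products $\prod_{j\le k}\exp(ia_j\langle u,\xi_j\rangle+a_j^2\|u\|^2/2)$ form a bounded martingale, and including the added term gives $\mathbb Ee^{i\langle u,G\rangle}=e^{-q\|u\|^2/2}$.

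Condition on everything except $\xi'$. By Lemma C.1(i), $\Gamma(N)$ is within $\lambda^2/M$ of the conditional mean of $\Gamma(G)$. Likewise, $D\Gamma(N)$ is within $3\lambda$ of the conditional mean of $D\Gamma(G)$. By Jensen's inequality, it suffices to bound the first two terms of (9) with $G$ in place of $N$.

Proposition 3.1 gives $\mathbb E\|D\Gamma(G)\|^2\lesssim\ell\lambda^2$. Next, $\|\mathbb E\Gamma(G)\|\le\lambda^2/M$ by Lemma C.1(i), and $\|D\Gamma\|_F^2\le2\tau\|D\Gamma\|$. The Poincaré inequality therefore gives

$$\mathbb E\|\Gamma(G)\|^2\le\frac{\lambda^4}{M^2}+2\tau q\,\mathbb E\|D\Gamma(G)\|\lesssim\sqrt\ell\,\frac{\lambda^4}{M^2}.\qquad\square$$

## D Analysis of Convergence

Let $\mathbb E_t$ denote expectation over $R_t$ given the past. Put $\tilde m_t=\delta e_t=m_t-\gamma g_t$, so that $\tilde m_{t+1}=m_t-\delta s_t$. All moments below are finite, because $\nabla\mathcal L$ is Lipschitz.

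### D.1 Scheme without Restarts (Theorem 1)

Let $U_t=\mathcal L(\theta_t)-\mathcal L^*$ and $Q_t=\|\tilde m_t\|^2/(2\gamma)$. Expanding the square gives

$$\frac{\|m_t\|^2}{2\gamma}-\langle g_t,m_t\rangle=Q_t-\frac\gamma2\|g_t\|^2.$$

Combining this with (4) and (5),

$$\mathbb E_t[U_{t+1}+Q_{t+1}]\le U_t+Q_t-\frac\gamma2\|g_t\|^2-\frac12\Big(\frac1\eta-\beta_b\Big)\|m_t\|^2.\tag{10}$$

We also use the virtual iterate $z_t=\theta_t-e_t$ of [7]. It satisfies $z_{t+1}=z_t-\eta g_t$.

**Part (a).** Summing (10) gives $\sum_{t\ge0}\mathbb E\|m_t\|^2\le4\eta\Delta$. Let $t_0$ be the random starting time, $W=\lceil1/\delta\rceil$, and $u^2=4\eta\Delta/T$. For every $j\ge0$ we have $\|m_{t_0+j}\|_{L^2}\le u$. By (4) and $e_0=0$, also $\|e_{t_0+j}\|_{L^2}\le u/\delta\le Wu$.

Split each $s_t$ into $m_t$ and a martingale difference. For $j\le W$, Lemma A.2 gives

$$\|\theta_{t_0+j}-\theta_{t_0}\|_{L^2}\le Wu+u\sqrt{W/\delta}\le2Wu.$$

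The mean $\bar g$ of the gradients in the window equals $(z_{t_0}-z_{t_0+W})/(\eta W)$. Hence $\|\bar g\|_{L^2}\le4u/\eta$.

Expand each gradient in the window around $\bar\theta$. The linear terms cancel, and $\bar\theta$ minimizes the sum of squared distances to the iterates. So

$$\mathbb E\|\nabla\mathcal L(\bar\theta)-\bar g\|\le\frac M{2W}\sum_{j<W}\mathbb E\|\theta_{t_0+j}-\theta_{t_0}\|^2\le2MW^2u^2.$$

Since $W\le2/\delta$, the stated bound follows. For the stated $\eta$ we have $M\eta^2\epsilon\le\delta^2$, so $T=\lceil256\Delta/(\eta\epsilon^2)\rceil$ suffices. At most $T+W$ rounds are run.

**Part (b).** We adapt the heavy-ball Lyapunov function of [28]. Let $d_t$ be the distance from $z_t$ to the set of minimizers, attained at $\pi$. By convexity,

$$\langle g_t,z_t-\pi\rangle\ge U_t-\langle g_t,v_t\rangle+\eta\|g_t\|^2.$$

Expanding $d_{t+1}^2\le\|z_t-\eta g_t-\pi\|^2$ then gives

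$$\frac\delta{2\eta}d_{t+1}^2\le\frac\delta{2\eta}d_t^2-\delta U_t+\langle g_t,m_t\rangle-\frac\gamma2\|g_t\|^2.\tag{11}$$

Let $V_t=\frac\delta{2\eta}d_t^2+2U_t+Q_t$. Adding (5), (10) and (11),

$$\mathbb E_tV_{t+1}\le V_t-\delta U_t-\gamma\|g_t\|^2-\frac{\|m_t\|^2}{4\eta}\le V_t-\delta U_t-\frac\delta4Q_t.$$

The last step uses $\delta Q_t\le\|m_t\|^2/\eta+\delta\gamma\|g_t\|^2$.

The PL condition implies that the squared distance from $\theta_t$ to the minimizers is at most $2U_t/\mu$ [27]. Thus $d_t^2\le4U_t/\mu+2\|e_t\|^2$, and

$$V_t\le\Big(2+\frac{2\delta}{\eta\mu}\Big)U_t+3Q_t\le\Big(\frac2{\eta\mu}+\frac{12}\delta\Big)\Big(\delta U_t+\frac\delta4Q_t\Big).$$

So $\mathbb EV_t$ contracts at the stated rate. Finally, $V_T\ge2U_T$ and $V_0\le(2+\delta/(\eta\mu))\Delta$. □

### D.2 Scheme with Restarts (Theorem 2)

Assumption 3.2 remains true with $M_\epsilon$, so we write $M$ for $M_\epsilon$. Here $\gamma=h/K$. For $c_0\le1/20$ we have $\gamma\beta_b\le1$. If $K\ge2$, then $K\le4\beta h$, and therefore

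$$Kh\le c_0/\sqrt{M\epsilon}\qquad(K\ge2).\tag{12}$$

Set $r=h\epsilon$. Until Section D.2.4 we study one epoch, started at a fixed point $\theta_0$. Let $\mathcal A$ be the event that $\|m_t\|>r$ for some $t<K$.

#### D.2.1 Bounding the Energy Drift

The step is now too large for (10). We use a corrected energy, of the kind conserved by the leapfrog integrator. With $B=1/(2-\delta)\in[\frac12,1]$, define

$$\mathcal E_t=\mathcal L(\theta_t)+\frac B\gamma\|m_t\|^2-B\langle g_t,m_t\rangle=\mathcal L(\theta_t)+\frac B\gamma\|\tilde m_t\|^2+B\langle g_t,\tilde m_t\rangle.$$

Then $\mathcal E_0=\mathcal L(\theta_0)$. We claim that

$$\mathbb E_t\mathcal E_{t+1}-\mathcal E_t\lesssim\zeta_t:=\frac\tau b\|m_t\|^2+M\|m_t\|^3.\tag{13}$$

Drop the index $t$, write $H=H(\theta)$, and use the representation (3). The first three moments of $\chi$ are $O(1)$. Replacing $\mathbb E\chi^2$ by $1$ in front of $m^\top Hm$ costs $O(\zeta)$.

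*The loss term.* By (6) and a second-order expansion of $\mathcal L(\theta-\chi m)$,

$$\mathbb E\mathcal L(\theta-s)=\mathcal L(\theta)-\langle g,m\rangle+\tfrac12m^\top Hm+O(\zeta).\tag{14}$$

*The cross term.* Let $z=\theta-\chi m$, so that the new gradient is $g^+=\nabla\mathcal L(z-Y)$. For every point $y$,

$$\Big|\langle\nabla\mathcal L(y),m\rangle-\tfrac12\big(\mathcal L(y+m)-\mathcal L(y-m)\big)\Big|\le\tfrac M6\|m\|^3.$$

Use this at $y=z-Y$ and at $y=z$, and compare the loss values by Lemma A.1. This gives

$$\big|\mathbb E[\langle g^+,m\rangle\mid\chi]-\langle\nabla\mathcal L(z),m\rangle\big|\le\frac{\tau\chi}{2b}\|m\|^2+\frac M3\|m\|^3.$$

Moreover, $\langle\nabla\mathcal L(z),m\rangle=\langle g,m\rangle-\chi m^\top Hm+O(M\chi^2\|m\|^3)$. Lemma A.1 also gives $|\mathbb E\langle g^+,Y\rangle|\le\tau\|m\|^2/b$. Since $m-\delta s=(1-\delta\chi)m-\delta Y$,

$$\mathbb E\langle g^+,m-\delta s\rangle=(1-\delta)\big(\langle g,m\rangle-m^\top Hm\big)+O(\zeta).\tag{15}$$

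*Combining.* Use the first form of $\mathcal E_t$, the second form of $\mathcal E_{t+1}$, and (4), (14), (15). The coefficient of $\langle g,m\rangle$ is $-1+B(1-\delta)+B=0$. The coefficient of $m^\top Hm$ is $\frac12-B(1-\delta)=B\delta/2$. Hence

$$\mathbb E_t\mathcal E_{t+1}-\mathcal E_t\le\frac{B\delta}2m^\top Hm-\frac{B\delta}\gamma\|m\|^2+O(\zeta).$$

Since $\gamma\beta\le1$, this proves (13).

#### D.2.2 Large Momentum Lowers the Loss

Let $\nu$ be the first $t<K$ with $\|m_t\|>r$, and let $\nu=K-1$ if there is none. By (13) and optional stopping,

$$\mathbb E\mathcal E_\nu-\mathcal L(\theta_0)\lesssim(K-1)\Big(\frac\tau b+Mr\Big)r^2\le(c_0+c_0^2)\frac{r^2}\gamma.$$

The last step is trivial for $K=1$. For $K\ge2$ it uses $K\gamma\tau/b=h\tau/b\le c_0$, and $K\gamma Mr=Mh^2\epsilon\le c_0^2$ by (12). Fix $c_0$ so small that

$$\mathbb E\mathcal E_\nu\le\mathcal L(\theta_0)+\frac{r^2}{160\gamma}.$$

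Inequality (5) holds for momenta of any size. With $\gamma\beta_b\le1$, it gives for every $t<K$

$$\mathcal E_t\ge(1-B)\mathcal L(\theta_t)+B\,\mathbb E_t\mathcal L(\theta_{t+1})+\frac{\|m_t\|^2}{4\gamma}.$$

Take $t=\nu$, and note that $r^2/\gamma=hK\epsilon^2$. We obtain

$$\mathbb E\min_{t\le K}\mathcal L(\theta_t)\le\mathcal L(\theta_0)-\Big(\frac{\Pr(\mathcal A)}4-\frac1{160}\Big)hK\epsilon^2.\tag{16}$$

#### D.2.3 Small Momentum Gives Stationarity

Let $\chi_t,\xi_t$ represent $s_t$ as in (3). Let $\mathcal G$ be the event that $\mathcal A$ fails and $\sum_{t<K}\chi_t\le20K$. We show that

$$\mathbb E\big[\|\nabla\mathcal L(\bar\theta)\|\mathbf 1_{\mathcal G}\big]\lesssim\epsilon.\tag{17}$$

*The average gradient.* Let $\bar g=\frac1K\sum_{t<K}g_t$. Summing (1) gives

$$h\bar g=m_{K-1}+\delta\sum_{t<K-1}s_t.$$

On $\mathcal G$ we may insert the factors $\mathbf 1\{\|m_t\|\le r\}$ in the sum. Split each $s_t$ into its conditional mean and a martingale difference. Then $\delta$ times the truncated sum has $L^2$ norm at most $\delta Kr+\delta r\sqrt{K/\delta_*}\le2r$. Hence

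$$\mathbb E[\|\bar g\|\mathbf 1_{\mathcal G}]\le3r/h=3\epsilon.$$

If $K=1$, then $\nabla\mathcal L(\bar\theta)=\bar g$, and (17) follows.

*The gradient at the average.* Let $K\ge2$, and take $\Gamma$ from Lemma C.2 at the point $\theta_0$. The affine parts cancel, so

$$\nabla\mathcal L(\bar\theta)-\bar g=\Gamma(\bar\theta-\theta_0)-\frac1K\sum_{t<K}\Gamma(\theta_t-\theta_0).\tag{18}$$

Each argument of $\Gamma$ in (18) has the form $-\sum_t\alpha_ts_t$, with deterministic weights $\alpha_t\in[0,1]$.

Move the component of $\xi_t$ along $m_t$ into the first term of (3). This gives

$$s_t=\kappa_tm_t+\|m_t\|\sqrt{\chi_t/b}\;\xi_t,\qquad\mathbb E\kappa_t^2=1+3/b\le4.$$

Let $I_t$ be the indicator that $\|m_t\|\le r$ and $\chi_0+\dots+\chi_t\le20K$. On $\mathcal G$, each argument equals $N+x$, where

$$N=-\sum_t\alpha_tI_t\|m_t\|\sqrt{\chi_t/b}\;\xi_t,\qquad x=-\sum_t\alpha_tI_t\kappa_tm_t.$$

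By (12), $M\,\mathbb E\|x\|^2\le4MK^2r^2\le4\epsilon$.

If each $\chi_t$ is revealed before $\xi_t$, then $N$ has the form required by Lemma C.2. Its squared coefficients sum to at most

$$\frac{20Kr^2}b=\frac{20}\tau\cdot\frac{h\tau}b\cdot Kh\cdot\epsilon^2\le q:=\frac{\epsilon^{3/2}}{\tau\sqrt M\,\ell^{3/2}}.$$

For this $q$ we have $\lambda(q)^2=M\epsilon/\ell$. Since $\sqrt{M\epsilon}\ge\epsilon^2/\Delta$, also $\log(e+\tau/\lambda(q))\le2\ell$. Lemma C.2 now gives $\mathbb E\|\Gamma(N+x)\|\lesssim\epsilon$. Together with (18), this proves (17).

#### D.2.4 Combining the Epochs

Call an epoch *active* if $\Pr(\mathcal A)>1/20$ given its starting point. The starting loss never increases from one epoch to the next. By (16), an active epoch lowers it by at least $hK\epsilon^2/160$ in conditional expectation. The expected number of active epochs is therefore at most $160\Delta/(hK\epsilon^2)\le J/20$.

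For the randomly chosen epoch, each of the following events has probability at most $1/20$:

- the epoch is active;
- it is inactive, but $\mathcal A$ occurs;
- $\sum_t\chi_t>20K$;
- $\mathcal G$ occurs, but $\|\nabla\mathcal L(\bar\theta)\|>c_1\epsilon$.

The last two bounds follow from Markov's inequality, using (17) and a large enough $c_1\ge1$. Outside these events, $\|\nabla\mathcal L(\bar\theta)\|\le c_1\epsilon$.

The number of rounds is $J(K+1)\lesssim\Delta/(h\epsilon^2)+K$. Moreover $K\le1+2\beta h$, and $\beta h^2\le1/\sqrt{M\epsilon}\le\Delta/\epsilon^2$. So the number of rounds is $O(1+\Delta/(h\epsilon^2))$. Substituting $h$ and $M_\epsilon$ gives (2). □

### D.3 The PL Case (Corollary 1)

Use $n=\lceil\log_2(\Delta/\epsilon)\rceil$ stages. Stage $j=0,\dots,n-1$ applies Theorem 2 with gap bound $\Delta_j=2^{-j}\Delta$ and accuracy $\sqrt{\mu\Delta_j}/c_1$. By the PL condition, a successful run returns a point with gap at most $\Delta_j/2$.

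Repeat each stage independently $\lceil\log_4(n/\vartheta)\rceil$ times, and keep the output of lowest loss. Then all stages succeed with probability at least $1-\vartheta$. By (2), one run of stage $j$ takes

$$O\Big(\frac{\tau\log^{3/2}(e+\tau/\mu)}{b\mu}+\sqrt{\frac\beta\mu}+\frac{\sqrt\beta M^{1/4}\Delta_j^{1/8}}{\mu^{7/8}}\Big)$$

rounds. The last terms form a geometric series in $j$. □

## E Communication Efficiency

**Proof of Theorem 3(a).** Replace $\epsilon$ by $\epsilon/c_1$, which preserves the hypotheses. Then $M_\epsilon=M$. Apply Theorem 2 with

$$b=\Big\lceil\frac{\tau\ell^{3/2}}{\sqrt\beta\,(M\epsilon)^{1/4}}\Big\rceil.$$

The quantity inside the ceiling is at least $\tau/\beta\ge1$. Put $T_*=\sqrt\beta M^{1/4}\Delta\epsilon^{-7/4}$. The hypotheses give $T_*\ge1$ and $T_*\ge\sqrt{\beta\Delta}/\epsilon$, so (2) is $O(T_*)$. The total is $O(bT_*)=O(\tau\Delta\ell^{3/2}/\epsilon^2)$. □

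**Proof of Theorem 3(b).** Let $\theta_0=0$, and let $\Pi$ project onto the first $k$ coordinates. Draw $a$ uniformly from the sphere of radius $D=\Delta/(2\epsilon)$ in the range of $\Pi$. Set

$$\mathcal L(\theta)=\frac{4\epsilon^2}\Delta\|\Pi\theta-a\|^2.$$

This loss satisfies both assumptions, and $\|\nabla\mathcal L(\theta)\|\le\epsilon$ forces $\|\Pi\theta-a\|\le D/4$.

Suppose that at most $k/2$ rows are used. Then $\Pi\theta$ lies in a subspace of dimension at most $k/2$ that is independent of $a$. The projection of $a$ onto this subspace has mean squared norm at most $D^2/2$. Success requires squared norm at least $15D^2/16$. By Markov's inequality, the success probability averaged over $a$ is at most $8/15<3/4$. □

## F Dimension Dependence of Sparse Updates

**Proof of Theorem 4.** Let $\Lambda=\log p$ and $\sigma(x)=1/(1+e^{-x})$. Define

$$\omega(x)=\sigma(x-\Lambda)+\sigma(-x-\Lambda),\qquad\psi(x)=\int_0^x(1-\omega(y))\,dy.$$

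Then $0<\omega<1$ and $\omega(0)\le2/p$. Direct integration gives $|\psi|\le\Lambda$. The first three derivatives of $\sigma$ are bounded in absolute value by $\sigma$, so those of $\omega$ are bounded by $\omega$.

Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Set

$$f_1(\theta)=\frac1{\sqrt p}\sum_j\psi(\theta_j),\qquad f_2(\theta)=\frac1{\sqrt p}\sum_j\omega(\theta_j),\qquad\mathcal L=\sin(f_1)\,\phi(f_2),$$

where $\theta_j$ now denotes the $j$th coordinate.

*The assumptions hold.* The first three derivatives of each $f_i$ have operator norm at most $1$. Each $\nabla^2f_i$ is diagonal, with nuclear norm at most $f_2$. By the chain rule, $H$ is a combination, with bounded coefficients, of these two Hessians and the four rank-one matrices $\nabla f_i\nabla f_j^\top$. It vanishes where $f_2\ge2$. Hence $\|H\|_*$ is bounded by an absolute constant. The chain rule also bounds the third derivative of $\mathcal L$ by an absolute constant. Finally, $\mathcal L(0)=0$ and $\mathcal L\ge-1$.

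*Sparse points are not stationary.* Suppose that $\theta$ has $n\le\sqrt p/(2\Lambda)$ nonzero coordinates. Then $|f_1|\le1/2$ and $f_2\le(n+2)/\sqrt p<1$, so $\nabla\mathcal L=\cos(f_1)\nabla f_1$. Counting only the zero coordinates,

$$\|\nabla f_1\|^2\ge(1-n/p)(1-2/p)^2\ge0.9.$$

Therefore $\|\nabla\mathcal L(\theta)\|\ge\cos(1/2)\sqrt{0.9}>0.8$. □
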